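\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathrm P}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\D}{\mathcal D}

\begin{document}

\title{Permutation Importance of Pure Epistasis in Depth-Limited Multivariate Random Forests with Binary Features: The Exact Exponent and a Phase Transition in the Number of Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sure screening guarantee for multivariate random forests (MRF) assumes a lower bound on the permutation importance of every influential feature. We compute the exponent of this importance under pure epistasis, where $s$ loci affect the mean outcome jointly but no proper subset of them does. Our setting has $p$ independent binary features and $2\le q=O(\log p)$ outcomes, whose informative part has fixed dimension less than $q$. The trees use greedy Mahalanobis splits with $M$ candidates per node, $p^c\le M\le p/2$, and have depth $o(\sqrt{\log p})$ and leaves of at least polylogarithmic size. We first determine the probability of every possible branch up to a factor $p^{o(1)}$. It follows that each epistatic locus has importance $(M/p)^sM^{-\kappa+o(1)}$, where $\kappa\in[0,s-1]$ is given by a finite-dimensional variational formula. The exponent has a sharp transition in the number of outcomes: it is smaller than the chance value $s-1$ if and only if $q<c_*\log M$. For two loci and growing depth, $c_*$ tends to $2/\{(\varrho-1)^{-1}+\log(1-\varrho^{-1})\}$, where $\varrho$ is the largest factor by which one genotype inflates the variance of a linear combination of the outcomes. Under explicit sample size conditions, the number of trees that the screening rule needs for exact selection is the reciprocal of the importance, up to $p^{o(1)}$. For two loci, growing depth and $M\asymp p$, adding $O(\log p)$ uninformative outcomes can raise this number from $p^{o(1)}$ to $p^{1+o(1)}$.
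\end{abstract}

\textbf{Keywords:} Multivariate Random Forests, Permutation Importance, Sure Screening, Epistasis, Large Deviations

\section{Introduction}

Random forests \cite{Breiman} are used for feature selection in genetics largely because they are expected to find loci that act through interactions. Multivariate random forests \cite{SegalXiao} extend them to vector-valued traits. Wang, Thakar, Schick and Fu \cite{WTSF} recently proved a sure screening property for the permutation-based variable importance measure (PVIM) of MRF, and applied it to 50 principal components of facial shape. Their theorem assumes that every influential feature has population importance above a level $c_0$. It does not say how large $c_0$ can be, although the required numbers of subjects and trees both depend on it.

Other theory for permutation importance does not supply this quantity. Its limits and fluctuations have been studied mainly with a fixed number of features, often under the assumption that the forest or its trees are consistent \cite{RP,BDS,Foge}. In high dimensions, consistency is known under additivity, submodularity or sufficient impurity decrease \cite{KT,SZ,Chi}, which exclude interactions without marginal effects. For such interactions and a scalar outcome, Tan, Klusowski and Balasubramanian \cite{TKB} compare a greedy tree with one that splits at random until a marginal signal appears. This suggests that each locus without a marginal effect is chosen with probability about $1/p$.

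Empirical work points in two directions. Simulations show that forests often miss interacting loci, especially when $p$ is large \cite{Winham,Wright}. On the other hand, an interacting locus often changes the variance of the trait \cite{Pare}, so it need not behave like a noise feature in the competition for a split.

We resolve this competition at the level of exponents. Throughout, the features are independent and binary, the outcome has $q=O(\log p)$ components with an informative part of fixed dimension, and the trees have large leaves and depth $o(\sqrt{\log p})$. Each node examines $M$ candidates, with $p^c\le M\le p/2$. Conditions 1--3 below give the details. We prove the following.
\begin{enumerate}
\item For any dependence of the outcome on $s$ loci, the probability of each branch is given, up to $p^{o(1)}$, by a Gaussian variational formula (Theorem 1).
\item Under pure epistasis of any order $s$, the importance of each locus is $(M/p)^sM^{-\kappa+o(1)}$. The random-splitting picture predicts $\kappa=s-1$. That value is correct exactly when $q/\log M$ is at or above an explicit threshold (Theorem 2). For two loci and growing depth, the threshold has a closed form, and so does $\kappa$ when $q=o(\log p)$ (Theorem 3).
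\item Under pure epistasis and explicit lower bounds on $n$, the selection rule of \cite{WTSF} returns exactly the $s$ loci if the number of trees exceeds the reciprocal of the importance by a factor $p^\varepsilon$. It misses all of them if the number of trees falls short by that factor (Theorem 4).
\end{enumerate}

Two effects can make $\kappa$ smaller than $s-1$. The first is classical: unequal covariances distort a pooled two-sample statistic when the groups have unequal sizes \cite{IS}. The second comes from recursion. A noise feature that wins a split shifts the outcomes in each child, and this shift turns a covariance difference between genotypes into an apparent mean difference. A similar benefit from reusing data is known for gradient descent \cite{Dandi}, and a different bias caused by maximizing over candidates is studied in \cite{DFB}. When there are many outcomes, the cheapest way for a split to win is through the uninformative directions, and both effects disappear from the exponent. We know of no earlier published account of this transition.

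Section 2 gives the method and the theorems. Section 3 works out an example, and Section 4 discusses the scope of the results. The proofs are in the Appendix.

\section{Methodology}

We observe $n$ independent copies of $(\mathbf X,\mathbf Y)\in\{0,1\}^p\times\mathbb R^q$. Each of $m$ trees is grown to depth $d$ on its own uniformly chosen subset of $k$ subjects. Each node $v$ draws an independent uniform set of $M$ candidate features and splits on the one with the largest gain
\[
G(v,j)=\frac{N_0N_1}{N_0+N_1}\,(\bar{\mathbf Y}_1-\bar{\mathbf Y}_0)^\top V(v)^{-1}(\bar{\mathbf Y}_1-\bar{\mathbf Y}_0).
\]
Here $N_x$ and $\bar{\mathbf Y}_x$ are the size and mean outcome of the child with $X^{(j)}=x$, and $V(v)$ is the sample covariance in $v$. Ties are broken uniformly at random. A node is left unsplit if $V(v)$ is singular or no candidate gives two nonempty children. The tree $T$ predicts by leaf means.

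The gain is the decrease in the sum of squared Mahalanobis distances when the parent's covariance is used in both children. This differs from a literal reading of the criterion displayed in \cite{WTSF}. If each child uses its own nonsingular sample covariance, its sum of squares equals $q(N_x-1)$ whatever the outcomes are.

\subsection{Permutation Importance and the Model}

For a tree with out-of-bag set $O$, let $\pi$ be a uniform non-identity permutation of $O$. Let $\widetilde{\mathbf X}_i$ be $\mathbf X_i$ with coordinate $j$ replaced by $X^{(j)}_{\pi(i)}$, and put
\[
I_j=\frac1{n-k}\sum_{i\in O}\Big\{\|\mathbf Y_i-T(\widetilde{\mathbf X}_i)\|^2-\|\mathbf Y_i-T(\mathbf X_i)\|^2\Big\}.
\]
As in \cite{WTSF}, $\hat\Lambda^{(j)}$ is the average of $I_j$ over the trees and $\Lambda^{(j)}=\E I_j$. We let $p\to\infty$ with $s$ fixed. The features in $\D=\{1,\dots,s\}$ are called \emph{loci}, and the others \emph{noise features}. The letters $c,C$ denote positive constants.

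\begin{condition}[Features]
The features are independent Bernoulli variables. Their frequencies $a_j=\PP(X^{(j)}=1)$ lie in a fixed finite subset of $(0,1)$, and each value in this subset is taken by at least $cp$ features.
\end{condition}

Write $\alpha=\min_j\min(a_j,1-a_j)$ and $\phi_j=(X^{(j)}-a_j)/\sqrt{a_j(1-a_j)}$.

\begin{condition}[Outcomes]
We have $\mathbf Y=\boldsymbol\mu+A\mathbf W$, where $\|A\|,\|A^{-1}\|\le\log p$ and $\mathbf W=(\mathbf U,\mathbf Z)\in\mathbb R^r\times\mathbb R^{q-r}$. Here $r$ is fixed and $r<q\le C\log p$. The pair $(\mathbf X_\D,\mathbf U)$ has a fixed law, $\mathbf U$ is sub-Gaussian, and $\Cov(\mathbf U\mid\mathbf X_\D)$ is positive definite. The coordinates of $\mathbf Z$ are independent, standardized and uniformly sub-Gaussian. The pair $(\mathbf X_\D,\mathbf U)$, the vector $\mathbf Z$ and the noise features are mutually independent.
\end{condition}

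The forest does not know which linear combinations of $\mathbf Y$ form $\mathbf U$. A regression on $s$ binary loci with additive Gaussian errors splits in this way after whitening and rotation, with $r<2^s$.

\begin{condition}[Tuning]
We have $p^c\le M\le p/2$, $\;s\le d=o(\sqrt{\log p})$, and $\alpha^{-d}(\log p)^{30}\le k\le\min(n/2,p^C)$.
\end{condition}

We use the abbreviations
\[
L=\log M,\qquad \theta=M/p,\qquad \nu=q/(2L).
\]

\subsection{The Probability of a Branch}

A \emph{cell} is a set obtained by fixing the values of some features. For a cell $v$, let $\mu_v$ and $\Sigma_v$ be the conditional mean and covariance of $\mathbf U$. The split of $v$ on a free feature $j$ is \emph{blind} if its two children have the same population mean outcome, and \emph{visible} otherwise. Splits on noise features are always blind.

A \emph{branch} is a sequence $\sigma=((j_1,x_1),\dots,(j_\ell,x_\ell))$ of distinct features with values. Let $v_t$ be the cell given by its first $t-1$ entries. The branch \emph{occurs} if, for every $t$, the tree has the node $v_t$ and splits it on $j_t$. The functions
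\[
H_t=\phi_{j_t}\mathbf 1_{v_t}/\sqrt{\PP(v_t)}
\]
are orthonormal. Let $b(\sigma)$ be the number of blind steps, and let $K_\sigma$ be the covariance matrix of the stacked vector
\[
\big(H_t\,\Sigma_{v_t}^{-1/2}(\mathbf U-\mu_{v_t})\big)_{t\text{ blind}}\in\mathbb R^{rb(\sigma)}.
\]

Let $y_\nu>\nu$ solve $y-\nu-\nu\log(y/\nu)=1$. The best of $M$ noise features has gain about $2Ly_\nu$. Define
\[
\psi_\nu(z)=\begin{cases}z+\nu\log(1-z/y_\nu),&0\le z\le y_\nu-\nu,\\ 1,&z>y_\nu-\nu.\end{cases}
\]
This function is concave, nondecreasing and $1$-Lipschitz. It is at most $\psi_0(z):=\min(z,1)$ and tends to $\psi_0$ as $\nu\to0$. Finally, put
\begin{equation}\label{Delta}
\Delta_\nu(\sigma)=\max_\xi\Big\{\sum_{t\text{ blind}}\psi_\nu\big(\|(K_\sigma^{1/2}\xi)_t\|^2\big)-\|\xi\|^2\Big\}\ \ge 0,
\end{equation}
where $(\cdot)_t$ is the $r$-dimensional block for step $t$. The value is unchanged if $K_\sigma^{1/2}$ is replaced by any matrix $\Gamma$ with $\Gamma\Gamma^\top=K_\sigma$.

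\begin{theorem}[Branch probabilities]
Under Conditions 1--3, uniformly over branches $\sigma$ of length $\ell\le d$,
\[
\PP(\sigma\text{ occurs})=\theta^{\ell}\,M^{-b(\sigma)+\Delta_\nu(\sigma)+o(1)}.
\]
\end{theorem}

Each feature must be offered, which costs $\theta$. A blind step would cost a further $1/M$ if it were won by lottery. The term $\Delta_\nu(\sigma)$ is the correction to that picture.

\subsection{Screening under Pure Epistasis and Its Theoretical Properties}

\begin{condition}[Pure epistasis]
We have $s\ge2$ and $\E(\mathbf U\mid\mathbf X_\D)=\beta_0\,\phi_1\cdots\phi_s$ with $\beta_0\ne0$.
\end{condition}

Up to centering, this says exactly that the $s$ loci affect the mean and no proper subset does. The covariance may depend on the loci in any way.

Call a branch \emph{completing} if it contains all the loci and ends with one of them. Its last step is visible and its other steps are blind. With maxima over completing branches of length at most $d$, define
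\[
\kappa_d(\nu)=s-1-\max_\sigma\Delta_\nu(\sigma),\qquad \varrho_d=\max\{1,\max_\sigma\|K_\sigma\|\}.
\]
The matrix $K_\sigma$ depends only on the \emph{type} of $\sigma$, obtained by replacing each noise feature with its frequency. There are at most $C^d$ types. Also define
\[
c_*(\varrho)=\frac{2}{(\varrho-1)^{-1}+\log(1-\varrho^{-1})}\quad(\varrho>1),\qquad c_*(1)=0.
\]

\begin{theorem}[Exact exponent and phase transition]
Suppose Conditions 1--4 hold.
\begin{itemize}
\item[(a)] Every noise feature has $\Lambda^{(j)}=0$. All loci have the same importance
\[
\Lambda=\theta^s\,M^{-\kappa_d(\nu)+o(1)},\qquad\text{where}\qquad \frac{\nu}{\varrho_d\,y_\nu}\le\kappa_d(\nu)\le s-1 .
\]
\item[(b)] We have $\kappa_d(\nu)<s-1$ if and only if $q<c_*(\varrho_d)\log M$. If $\limsup q/\log M<c_*(\varrho_{d_0})$ for some fixed $d_0$ with $s\le d_0\le d$, then $\limsup\kappa_d(\nu)<s-1$.
\item[(c)] The sequence $\varrho_d$ is nondecreasing and has a finite limit $\varrho$. For $d>s$, we have $\varrho_d=1$ if and only if $\Sigma_v$ is the same for all cells that fix fewer than $s$ loci.
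\end{itemize}
\end{theorem}

For two loci these quantities simplify. Normalize $\Cov(\mathbf U)=I$, and put
\[
B_j=\E(\phi_j\mathbf U\mathbf U^\top),\qquad \gamma_j=\E\phi_j^3,\qquad R=\frac{1+\sqrt{1-\alpha}}{\sqrt\alpha}.
\]

\begin{theorem}[Two loci]
Suppose Conditions 1--4 hold with $s=2$.
\begin{itemize}
\item[(a)] The limit $\varrho$ is the largest variance ratio:
\[
\varrho=\max_{j\in\{1,2\}}\ \max_{x\in\{0,1\}}\ \max_{e\ne0}\ \frac{\mathrm{Var}(e^\top\mathbf Y\mid X^{(j)}=x)}{\mathrm{Var}(e^\top\mathbf Y)}.
\]
\item[(b)] If $d\to\infty$, then $\kappa_d(\nu)-\kappa_{d+1}(\nu)\to0$.
\item[(c)] If $d\to\infty$ and $q=o(\log p)$, then
\[
\kappa_d(\nu)\longrightarrow\min_{j\in\{1,2\}}\ \min_{\|e\|=1}\ \frac{(1-R\|B_je\|)_+^2}{1+\gamma_j\,e^\top B_je-\|B_je\|^2},
\]
where a ratio with numerator zero is read as zero.
\end{itemize}
\end{theorem}

We now apply the selection rule of \cite{WTSF} with $c_0$ at the true importance level:
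\[
\widehat\D=\{j:\hat\Lambda^{(j)}>\Lambda/2\}.
\]

\begin{theorem}[Exact selection and the number of trees]
Suppose Conditions 1--4 hold, and fix $\varepsilon>0$. Assume $n\ge p^\varepsilon k^2$ and one of the following:
\begin{itemize}
\item[(N1)] $n\ge p^\varepsilon\Lambda^{-2}$;
\item[(N2)] $s=2$, $d\to\infty$ and $n\ge p^\varepsilon(p/M)^2$.
\end{itemize}
If $m\ge p^\varepsilon/\Lambda$, then $\max_{j\le p}|\hat\Lambda^{(j)}-\Lambda^{(j)}|=o_P(\Lambda)$, and hence $\PP(\widehat\D=\D)\to1$. If $m\le p^{-\varepsilon}/\Lambda$, then with probability tending to one no tree has a branch containing all the loci, and $\widehat\D\cap\D=\emptyset$.
\end{theorem}

\noindent\textbf{Remark.} In the first case the loci take the top $s$ ranks, a conclusion that needs no knowledge of $\Lambda$. With $c_0$ of order $\Lambda$, the theorem of \cite{WTSF} requires $n\gg k^2\Lambda^{-2}$ and $m\gg n\Lambda^{-2}$, and it does not control false selections. For two loci and $M\asymp p$, (N2) allows $n$ to be an arbitrarily small power of $p$.

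\section{A Worked Example}

Let $\mathbf Y=\boldsymbol\mu+\boldsymbol\beta\,\phi_1\phi_2+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim N(0,\Sigma)$ is independent of $\mathbf X$ and the eigenvalues of $\Sigma$ lie in $[c,C]$. Fix
\[
h^2=\frac{\boldsymbol\beta^\top\Sigma^{-1}\boldsymbol\beta}{1+\boldsymbol\beta^\top\Sigma^{-1}\boldsymbol\beta},
\]
the heritability of the most heritable linear combination of the outcomes. Then $r=1$, and $U$ is $h\phi_1\phi_2$ plus Gaussian noise of variance $1-h^2$. If both loci have frequency $a\le1/2$, then
\[
\gamma_j=\frac{1-2a}{\sqrt{a(1-a)}},\qquad B_j=h^2\gamma_j,\qquad \varrho=1+h^2\,\frac{1-2a}{a}.
\]

Take all frequencies equal to $0.1$, $h^2=0.05$, $M\sim p/3$ and $d\to\infty$, with $n$ as in Theorem 4. Then $\varrho=1.4$ and $c_*(\varrho)\approx1.604$.
\begin{itemize}
\item With $q=o(\log p)$ outcomes, about $p^{0.024}$ trees are needed.
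\item With $q\ge1.61\log p$ outcomes, $p^{1+o(1)}$ trees are needed, as if the first locus were found by chance.
\end{itemize}
The genetic signal is the same in both cases. With $h^2=0.1$, the first exponent is $0$, and the second is $1$ once $q\ge4.6\log p$.

The facial study in \cite{WTSF} has $q=50$, with 97,786 features in the female group after pre-screening. If $M$ were one third of that number, the threshold would correspond to $\varrho\approx1.83$. This only illustrates the asymptotic formula, since our conditions do not describe those data.

\section{Discussion}

In our setting, how well an MRF finds pure epistasis depends on the number of outcomes as well as on the genetic effect. When $q\asymp\log p$, Theorem 2(a) shows that the importance of an epistatic locus vanishes polynomially, so the screening condition of \cite{WTSF} cannot hold with a constant $c_0$. Exact selection is still possible, and Theorem 4 gives its cost in trees. The number of principal components retained can therefore change the computational cost by a power of $p$.

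The results have several limits. We do not treat linkage disequilibrium, three-level genotypes, or trees grown to leaves of five observations. Theorem 1 allows any dependence on the loci, but we convert it into an importance only under pure epistasis. The conditions on $n$ and $k$ are sufficient, and we do not claim that they are sharp. Finally, the $p^{o(1)}$ factors may be large at practical sizes, and we report no simulations.

\appendix
\section{Proofs}

An event is \emph{negligible} if its probability is at most $e^{-cL^2}$. There are only $e^{O(dL)}$ cells and branches of length at most $d$, so a union of uniformly negligible events over them is negligible. All estimates are uniform over these cells and branches. Put $\delta=L^{-1/2}$. We use two standard facts.

\emph{Chi-square tails.} Let $J(y)=y-\nu-\nu\log(y/\nu)$ for $y\ge\nu$, and $J(y)=0$ otherwise. For $q'\in\{q-r,q\}$, uniformly in $y\le C$,
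\begin{equation}\label{chi}
\PP(\chi^2_{q'}\ge2Ly)=\exp\{-LJ(y)+O(\log L)\}.
\end{equation}
The upper bound is Chernoff's bound for $\chi^2_q$. For the lower bound, integrate the density over the unit interval starting at $\max(2Ly,q)$ and use Stirling's formula. The function $J$ is $1$-Lipschitz, and $J(y_\nu-z)=1-\psi_\nu(z)$. Since $\nu+1\le y_\nu\le C$, its slope near $y_\nu$ is bounded away from zero.

\emph{Gaussian approximation} \cite[Theorem 1.1]{Zaitsev}. Let $S$ be a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $\tau$. Let $S'$ be centered Gaussian with the same covariance. For every Borel set $B$ and $\lambda>0$, with $B^\lambda$ the $\lambda$-neighborhood of $B$,
\begin{equation}\label{zai}
\PP(S\in B)\le\PP(S'\in B^\lambda)+CN^{5/2}\exp\{-\lambda/(CN^{5/2}\tau)\},
\end{equation}
and likewise with $S$ and $S'$ exchanged. The constant $C$ is absolute. We use this with $N\le L^2$, $\tau\le L^{-12}$ and $\lambda=1/L$, so the error is at most $e^{-cL^2}$.

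\begin{proof}[Proof of Theorem 1]
The gain is invariant under invertible affine maps, so we compute it from $\mathbf W$. For a cell $v$, put $\widetilde{\mathbf W}=(\Sigma_v^{-1/2}(\mathbf U-\mu_v),\mathbf Z)$ and
\[
S(v,j)=\frac1{\sqrt{k\PP(v)}}\sum_{i:\,\mathbf X_i\in v}\phi_j(\mathbf X_i)\widetilde{\mathbf W}_i,
\]
where the sum is over the training subjects. Write $S_t=S(v_t,j_t)$. We draw the candidate sets in advance, one for each binary string of length less than $d$. Step $t$ of $\sigma$ then uses the set attached to $(x_1,\dots,x_{t-1})$. We prove three estimates.
\begin{itemize}
\item[(1)] Outside a negligible event, every blind split has $\sqrt{G}=\|S\|+O(L^{-3})$ and $G\le CL^{12}$, and every visible split has $G\ge cL^{30}$.
\item[(2)] Fix a cell $v$ and a set $F$ of features containing those fixed by $v$. Condition on the outcomes and on the columns in $F$. Outside a negligible set of such data, the vectors $S(v,l)$ for noise features $l\notin F$ are independent and satisfy
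\[
\PP\{\|S(v,l)\|^2\ge2L(y_\nu-\delta)\}\ge\frac{e^{c\sqrt L}}M,\qquad
\PP\{\|S(v,l)\|^2\ge2L(y_\nu+\delta)\}\le\frac{e^{-c\sqrt L}}M .
\]
\item[(3)] For every fixed real $u$,
\[
\PP\{\|S_t\|^2\ge2L(y_\nu+u\delta)\text{ for all blind }t\}=M^{-b(\sigma)+\Delta_\nu(\sigma)+o(1)}.
\]
\end{itemize}

\noindent\textbf{Proof of (1).}
We have $\PP(\|\mathbf W\|>L^2)\le e^{-cL^4}$. Truncation at $L^2$ therefore changes the sample only on a negligible event, and it changes the moments used below by $O(e^{-cL^4})$. Apply Bernstein's inequality to $\mathbf 1_v$ times each truncated monomial in $\mathbf W$ of degree at most two. Outside a negligible event, the relative error of each cell count and the norm errors of its sample mean and covariance are $O(\eta_v)$, where
\[
\eta_v=L^6/\sqrt{k\PP(v)}\le L^{-9}.
\]
For a blind split, these bounds for the two children give $\|S\|\le CL^6$. The sample covariance of $\phi_j$ and $\widetilde{\mathbf W}$ in $v$ differs from the sample mean of their product by $O(\eta_v^2)$. Hence
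\[
\sqrt G=(1+O(\eta_v))\|S\|+O\big(\eta_v^2\sqrt{k\PP(v)}\big)=\|S\|+O(L^{-3}).
\]
For a visible split, the difference of the population means belongs to a fixed finite set of nonzero vectors. Thus $G\ge ck\PP(v)\ge cL^{30}$.

\medskip\noindent\textbf{Proof of (2).}
Restrict to data for which $\max_i\|\mathbf W_i\|\le L^2$ and the preceding bounds hold for $v$ itself. This restriction involves only the conditioned data. The remaining noise columns are independent. Each $S(v,l)$ is then a sum of independent centered vectors of norm at most $L^{-12}$, with total covariance $I+O(L^{-9})$. Apply \eqref{zai} and \eqref{chi}, using $J(y_\nu\pm\delta)=1\pm\Theta(\delta)$.

\medskip\noindent\textbf{Proof of (3).}
Write $b=b(\sigma)$, and assume $b\ge1$. Since the steps are blind, $(S_t)_t$ is a sum of $k$ independent centered vectors of dimension $qb\le L^2$. After truncation and recentering, they have norm at most $L^{-12}$. The resulting changes of mean and covariance are $O(e^{-cL^4})$, so the corresponding Gaussian vectors can be coupled within distance $1/L$ outside a negligible event. By \eqref{zai}, it suffices to prove (3) for the Gaussian vector with the covariance of $(S_t)_t$. Indeed, the boundary error is absorbed by changing $u$ by one, and $e^{-cL^2}$ is much smaller than $M^{-d-1}$.

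This Gaussian vector is $(g_t,z_t)_t$, where $g\sim N(0,K_\sigma)$. The $z_t$ are independent standard Gaussian vectors in $\mathbb R^{q-r}$, independent of $g$, because the $H_t$ are orthonormal and $\mathbf Z$ is independent of $(\mathbf X,\mathbf U)$. Condition on $g=\sqrt{2L}\,K_\sigma^{1/2}\xi$ and apply \eqref{chi} to each $z_t$. The probability equals
\begin{equation}\label{laplace}
e^{O(d\sqrt L)}\,M^{-b}\,(L/\pi)^{rb/2}\int e^{L\Phi(\xi)}\,d\xi,
\end{equation}
where $\Phi$ is the function maximized in \eqref{Delta}.

We next check that $\|K_\sigma\|\le C$. Group the steps by the number of loci already fixed. There are at most $s+1$ groups, and $(\mu_{v_t},\Sigma_{v_t})$ is constant in each. Since $\E(\|\mathbf U\|^2\mid\mathbf X)\le C$, a linear combination with coefficient vectors $c_t$ from one group has variance at most $C\,\E\|\sum_tc_tH_t\|^2=C\sum_t\|c_t\|^2$. This proves the bound.

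Now $\Phi(\xi)\le b-\|\xi\|^2$ and $\Phi(0)=0$, so a maximizer lies in $\|\xi\|^2\le b$. The ball $\|\xi\|^2\le2b$ has volume at most $C^b$, and outside it $\Phi\le-\|\xi\|^2/2$. On this ball $\Phi$ is $C\sqrt b$-Lipschitz. The first two facts bound the integral from above. Integrating over a cube of side $L^{-2}$ at a maximizer bounds it from below. Both bounds are $M^{\Delta_\nu(\sigma)}e^{O(d\log L)}$. Since $d\sqrt L=o(L)$, \eqref{laplace} gives (3).

\medskip\noindent\textbf{Upper bound.}
Each candidate set contains at least $M-d-s$ free noise features. By (2), it is negligible that none of them reaches $2L(y_\nu-\delta)$. Let $\mathcal G$ be the event that one does at every step of every branch, that $\max_i\|\mathbf W_i\|\le L^2$, and that the estimates in the proof of (1) hold. Its complement is negligible. On $\mathcal G$,
\begin{equation}\label{necessary}
\sigma\text{ occurs}\ \Longrightarrow\ \text{each $j_t$ is offered, and }\|S_t\|^2\ge2L(y_\nu-2\delta)\text{ for all blind }t.
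\end{equation}
The offers have probability $\theta^\ell$ and are independent of the data. Now apply (3).

\medskip\noindent\textbf{Lower bound.}
Let $F$ consist of the loci and the features of $\sigma$. Require that each candidate set along $\sigma$ meets $F$ exactly in $j_t$. This has probability at least $\theta^\ell3^{-d(d+s)}=\theta^\ell M^{-o(1)}$. Require also the event in (3) with $u=2$, which depends only on the outcomes and the columns in $F$. Given these events, and outside a negligible set, (2) shows that with probability at least $1-de^{-c\sqrt L}$ all other candidates stay below $2L(y_\nu+\delta)$. On $\mathcal G$, estimate (1) then shows that every $j_t$ wins its split.
\end{proof}

\begin{proof}[Proof of Theorem 2]
\textbf{(a)} Fix a tree $T$, and let $\mathbf X'$ be $\mathbf X$ with coordinate $j$ independently resampled. Write $f(\mathbf X)=\E(\mathbf Y\mid\mathbf X)=\boldsymbol\mu+\boldsymbol\beta\chi$, where $\chi=\phi_1\cdots\phi_s$ and $\boldsymbol\beta=A(\beta_0,0)$. The pair $(\mathbf X,\mathbf X')$ is exchangeable, so
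\[
\E\|\mathbf Y-T(\mathbf X')\|^2-\E\|\mathbf Y-T(\mathbf X)\|^2=2\E\big[(f(\mathbf X)-f(\mathbf X'))^\top T(\mathbf X)\big].
\]
This is zero for a noise feature. For a locus it equals
\[
\mathcal I(T)=2\E\big[\chi\,\boldsymbol\beta^\top(T(\mathbf X)-\boldsymbol\mu)\big].
\]
Given $T$ and $\pi$, the mean of $I_j$ is this quantity times the fraction of points moved by $\pi$. Thus $\Lambda=(1+o(1))\E\mathcal I(T)$.

The mean of $\chi$ is zero on every leaf that leaves some locus free. Let $Q(T)$ be the total probability of the remaining leaves. On $\mathcal G$, the prediction on each of them is $\boldsymbol\mu+\boldsymbol\beta\chi+O(L^{-8})$. Since $c/L\le\|\boldsymbol\beta\|\le CL$,
\begin{equation}\label{IQ}
cL^{-2}Q(T)\le\mathcal I(T)\le CL^2Q(T)\qquad\text{on }\mathcal G.
\end{equation}
All fixed moments of $\mathcal I(T)$ are at most $p^{o(1)}$, so $\mathcal G^c$ contributes $O(e^{-cL^2})$ to them.

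The variable $Q$ is the sum, over completing branches that occur, of the probability of their final cell. That probability lies in $[\alpha^d,1]$. Each type of length $\ell$ contains $p^{\ell-s}e^{O(d)}$ branches, each with $\ell-1$ blind steps. By Theorem 1, the type contributes
\[
p^{\ell-s}\theta^\ell M^{-(\ell-1)+\Delta_\nu(\sigma)+o(1)}=\theta^sM^{-(s-1)+\Delta_\nu(\sigma)+o(1)}
\]
to $\E Q$. Summing over at most $C^d$ types gives the formula for $\Lambda$.

The upper bound on $\kappa_d$ follows from $\Delta_\nu\ge0$. For the lower bound, put $x=K_\sigma^{1/2}\xi$. A noise step has identity covariance and is uncorrelated with all earlier steps, so $\sum_{t\text{ noise}}\|x_t\|^2\le\|\xi\|^2$. By concavity,
\begin{equation}\label{tangent}
\psi_\nu(z)\le(1-\nu/y_\nu)z .
\end{equation}
Use $\psi_\nu(\|x_t\|^2)\le\min(1,\varrho_d\|\xi\|^2)$ for one blind locus and $\psi_\nu\le1$ for the others. Then
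\[
s-1-\Phi(\xi)\ge(1-\varrho_d\|\xi\|^2)_++\frac{\nu}{y_\nu}\|\xi\|^2\ge\frac{\nu}{\varrho_dy_\nu}.
\]

\noindent\textbf{(b)} If $(1-\nu/y_\nu)\|K_\sigma\|\le1$, then \eqref{tangent} gives $\Delta_\nu(\sigma)=0$. Conversely, $\psi_\nu(z)\ge(1-\nu/y_\nu)z-z^2$ for $z\le1/2$. For a small multiple $\xi$ of a top eigenvector, this gives
\begin{equation}\label{small}
\Phi(\xi)\ge\big\{(1-\nu/y_\nu)\|K_\sigma\|-1\big\}\|\xi\|^2-C\|\xi\|^4 .
\end{equation}
Hence $\kappa_d(\nu)<s-1$ if and only if $(1-\nu/y_\nu)\varrho_d>1$. This fails if $\varrho_d=1$. Otherwise it says that $z=y_\nu/\nu$ exceeds $\varrho_d/(\varrho_d-1)$. We have $z-1-\log z=1/\nu$, and the left side increases for $z>1$. The inequality is therefore equivalent to $2\nu<c_*(\varrho_d)$.

Under the last hypothesis of (b), the coefficient of $\|\xi\|^2$ in \eqref{small} is bounded away from zero for one fixed type. So $\Delta_\nu$ is bounded away from zero for that type.

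\medskip\noindent\textbf{(c)} Monotonicity is immediate, and $\|K_\sigma\|\le C$ was shown above. If all the stated covariances agree, orthonormality of the $H_t$ gives $K_\sigma=I$. Otherwise, some cell fixing at most $s-2$ loci has a split on a locus whose two children have different covariances. Take a completing branch through this cell and this split, and insert one noise step just before the split. Its length is $s+1$. In $K_\sigma$, the noise step has diagonal block $I$ and a nonzero off-diagonal block with the next step. Therefore $\|K_\sigma\|>1$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Noise steps after the first locus are uncorrelated with all other blind steps. Since $\psi_\nu(z)\le z$, they affect neither $\Delta_\nu$ nor $\max(1,\|K_\sigma\|)$. We may thus assume that the branch has $N\le d-2$ noise steps, then a locus $j$, then the other locus. Write $B=B_j$ and $\gamma=\gamma_j$.

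Let $u_t\in[\alpha,1-\alpha]$ be the probability of the side taken at noise step $t$. Direct calculation, using $\phi_j^2=1+\gamma\phi_j$, shows that the block of $K_\sigma$ for the locus is $I+\gamma B$. Its cross-covariance with step $t$ is $\pm w_tB$, where
\[
w_t=\sqrt{(1-u_t)u_{t+1}\cdots u_N},\qquad \bar w:=\sum_tw_t^2=1-u_1\cdots u_N.
\]
The signs can be absorbed into the variables. A block triangular square root of $K_\sigma$ gives
\begin{equation}\label{control}
1-\Delta_\nu(\sigma)=\min_{\xi_t,\zeta}\Big\{\sum_t\big[\|\xi_t\|^2-\psi_\nu(\|\xi_t\|^2)\big]+\|\zeta\|^2+1-\psi_\nu(\|x\|^2)\Big\},
\end{equation}
where $x=\sum_tw_tB\xi_t+(I+\gamma B-\bar wB^2)^{1/2}\zeta$. Prepending a noise step keeps the old matrix as a principal submatrix, so it cannot decrease $\Delta_\nu$. We may therefore take $N=d-2$.

\medskip\noindent\textbf{(a)} Apart from eigenvalues equal to one, $K_\sigma$ has the eigenvalues $1+\tau(\gamma\pm\sqrt{\gamma^2+4\bar w})/2$, where $\tau$ ranges over the eigenvalues of $B$. As $N\to\infty$ we have $\bar w\to1$, and $(\gamma\pm\sqrt{\gamma^2+4})/2$ are the two values of $\phi_j$. The claim follows from $\Cov(\mathbf U\mid X^{(j)})=I+\phi_jB$.

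\medskip\noindent\textbf{(b)} Consider a minimizer of \eqref{control} with $N=d-1$. The terms are nonnegative and the minimum is at most one, so $\|\xi_1\|^2\le2$. Setting $\xi_1=0$ moves $x$ by at most $C(1-\alpha)^{d/2}$. The map $x\mapsto\psi_\nu(\|x\|^2)$ is $2\sqrt{y_\nu}$-Lipschitz, so the objective rises by $o(1)$. Deleting the first step enlarges the matrix $I+\gamma B-\bar wB^2$, so the same $x$ is then reached at no greater cost. Thus $\kappa_{d+1}\le\kappa_d\le\kappa_{d+1}+o(1)$.

\medskip\noindent\textbf{(c)} We have $\kappa_d(\nu)\ge\kappa_d(0)$, and $\kappa_{d_0}(\nu)\to\kappa_{d_0}(0)$ for each fixed $d_0$ as $\nu\to0$. Since $\kappa_d$ is nonincreasing in $d$, it suffices to treat $\nu=0$. The objective in \eqref{control} is then
\[
\sum_t(\|\xi_t\|^2-1)_++\|\zeta\|^2+(1-\|x\|^2)_+ .
\]
For $u\le1-\alpha$ we have $\sqrt u\,R+\sqrt{1-u}\le R$. By induction, $\sum_tw_t\le R$. The sum tends to $R$ when all $u_t=1-\alpha$.

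For a unit vector $e$, put $\tau=\|Be\|$ and $\omega^2=1+\gamma e^\top Be-\bar w\tau^2$. Note that $|\gamma|\le\sqrt{(1-\alpha)/\alpha}\le R-1/R$. If $R\tau<1$, it follows that
\begin{equation}\label{omega}
\omega^2\ge1-\tau(|\gamma|+\tau)\ge1-R\tau>0.
\end{equation}

For the upper bound, take all $u_t=1-\alpha$ and $\xi_t=Be/\tau$, or $\xi_t=0$ if $\tau=0$. If $R\tau\ge1$, take $\zeta=0$. Otherwise take $\zeta$ of length $(1-R\tau)/\omega$ in the direction that maximizes $e^\top x$. Then $\liminf e^\top x\ge1$, and the objective tends to the stated ratio.

For the lower bound, we may assume $R\tau<1$ for all $j$ and $e$. Given a feasible point, let $e$ be the direction of $x$, chosen arbitrarily if $x=0$. Put $z=\min(\|x\|,1)$ and $\lambda=(z-R\tau)_+/\omega^2$. By \eqref{omega}, $\lambda\le z\le1$. We use $z\le\tau\sum_tw_t\|\xi_t\|+\omega\|\zeta\|$, together with $(y^2-1)_+\ge2a(y-1)$ for $y\ge0$ and $a\in[0,1]$. They give
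\[
\sum_t(\|\xi_t\|^2-1)_++\|\zeta\|^2\ge2\lambda\tau\sum_tw_t(\|\xi_t\|-1)+2\lambda\omega\|\zeta\|-\lambda^2\omega^2\ge\frac{(z-R\tau)_+^2}{\omega^2}.
\]
The objective is therefore at least $(z-R\tau)_+^2/\omega^2+1-z^2$. The derivative of this function of $z$ is $2(\lambda-z)\le0$, so its minimum on $[0,1]$ is $(1-R\tau)^2/\omega^2$. Finally, $\bar w\to1$ uniformly as $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
For tree $a$, write $I_j=\mathcal I(T_a)\mathbf 1_{\{j\in\D\}}+e_{aj}$. We treat the two terms separately, using the following overlap bound. For fixed integers $g$ and $K$, the probability that at least $K$ subjects each belong to two or more of $g$ given subsamples is at most
\begin{equation}\label{overlap}
C_{g,K}\,n^K(k/n)^{2K}\le C_{g,K}\,p^{-\varepsilon K}.
\end{equation}

\noindent\textbf{The signal term.}
A tree contains a completing branch with probability at most $\alpha^{-d}\E Q=p^{o(1)}\Lambda$. If $m\le p^{-\varepsilon}/\Lambda$, then with probability tending to one no tree does, and all $\mathcal I(T_a)$ vanish.

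Now let $m\ge p^\varepsilon/\Lambda$. By \eqref{IQ}, $\E\mathcal I(T)^2\le p^{o(1)}\Lambda$. Condition on the index sets of two subsamples. If they are disjoint, the two trees are independent. Suppose they share fewer than $K$ subjects. On $\mathcal G$, deleting these subjects changes each $S_t$ by $O(L^{-12})$. Let $Q_a^\sharp$ count the completing branches of length at most $d$ that are offered in tree $a$ and whose blind statistics, after this deletion, all have squared norm at least $2L(y_\nu-3\delta)$.

By \eqref{necessary}, $Q(T_a)\le Q_a^\sharp$ on the good event of tree $a$. The variables $Q_1^\sharp$ and $Q_2^\sharp$ are independent. Estimate (3), applied to the remaining subjects, and the count in the proof of Theorem 2 give $\E Q_a^\sharp\le p^{o(1)}\Lambda$. With \eqref{IQ} and \eqref{overlap}, we obtain
\[
\mathrm{Var}\Big(\frac1m\sum_a\mathcal I(T_a)\Big)\le p^{o(1)}\Big(\frac\Lambda m+p^{-\varepsilon}\Lambda^2+p^{-\varepsilon K}\Big).
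\]
Since $\Lambda\ge p^{-s-o(1)}$, this is $o(\Lambda^2)$ for large $K$. The average of the $\mathcal I(T_a)$ is therefore $(1+o_P(1))\Lambda$.

\medskip\noindent\textbf{The out-of-bag error.}
We have $e_{aj}=0$ unless tree $a$ splits on $j$. Given the tree and $\pi$, the $i$th summand of $I_j$ depends only on subjects $i$ and $\pi(i)$. Coloring the cycles of $\pi$ divides the summands into three classes, each consisting of independent variables. The number of fixed points of $\pi$ has bounded moments. The Marcinkiewicz--Zygmund inequality now gives $(\E|e_{aj}|^g)^{1/g}\le p^{o(1)}n^{-1/2}$ for every fixed $g$.

Let $\eta=\varepsilon/8$, and let $F_j$ be the fraction of trees that split on $j$. The expected contribution of errors larger than $p^\eta n^{-1/2}$ is smaller than every power of $p$. Hence, with probability tending to one,
\begin{equation}\label{err}
\Big|\frac1m\sum_ae_{aj}\Big|\le p^\eta n^{-1/2}F_j+o(\Lambda)\qquad\text{for all }j.
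\end{equation}
Under (N1) the right side is $o(\Lambda)$, which proves both assertions.

Assume (N2). Sum Theorem 1 over the branches that end at their first locus. Each of them extends to a completing branch of length at most $d+1$ with the same $K_\sigma$. By Theorem 3(b), for $j\in\D$,
\[
\E F_j\le\theta M^{-\kappa_{d+1}(\nu)+o(1)}=p^{o(1)}\Lambda/\theta .
\]
So \eqref{err} is $o_P(\Lambda)$ for the loci, whatever the value of $m$. This proves the assertion for small $m$.

It remains to bound $F_j$ uniformly over noise features when $m\ge p^\varepsilon/\Lambda$. Take $g$ distinct trees. Condition on their index sets and on the data of all subjects that they share. The trees are then independent. If fewer than $K$ subjects are shared, then, except with probability $e^{-c_Kp}$, at least $c_Kp$ noise features have the same frequency as $j$ and the same values on those subjects. These features are exchangeable, and a tree uses at most $2^d$ features. Each tree therefore uses $j$ with conditional probability at most $2^d/(c_Kp)$.

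Taking $K$ large in \eqref{overlap} shows that all $g$ trees use $j$ with probability at most $p^{-g+o(1)}$. Expanding the power, we get $\E F_j^g\le p^{o(1)}(1/m+1/p)^g$ for every fixed $g$. Markov's inequality with $g>1/\eta$ and a union bound give
\[
\max_{j\notin\D}F_j\le p^\eta(1/m+1/p)
\]
with probability tending to one. Now $1/m\le\Lambda$, and $1/p=\theta/M\le p^{o(1)}\Lambda/\theta$ because $\kappa_d\le1$. The first term in \eqref{err} is thus at most $p^{2\eta-\varepsilon/2+o(1)}\Lambda=o(\Lambda)$, uniformly over noise features.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BDS} C. B\'enard, S. Da Veiga and E. Scornet. Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. \emph{Biometrika} 109, 2022.

\bibitem{Breiman} L. Breiman. Random forests. \emph{Machine Learning} 45, 2001.

\bibitem{Chi} C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. \emph{Annals of Statistics} 50, 2022.

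\bibitem{Dandi} Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborov\'a and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents. arXiv:2402.03220, 2024.

\bibitem{DFB} A. Durst, B. Fr\"ohlich and M. Behr. When independent noise outranks correlated signal: max-selection bias in random forests. arXiv:2612.38959, 2026.

\bibitem{Foge} N. F\"oge, L. Schmid, M. Ditzhaus and M. Pauly. A central limit theorem for the permutation importance measure. arXiv:2412.13020, 2024.

\bibitem{IS} K. Ito and W. J. Schull. On the robustness of the $T_0^2$ test in multivariate analysis of variance when variance-covariance matrices are not equal. \emph{Biometrika} 51, 1964.

\bibitem{KT} J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. \emph{Journal of the American Statistical Association} 119, 2024.

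\bibitem{Pare} G. Par\'e, N. R. Cook, P. M. Ridker and D. I. Chasman. On the use of variance per genotype as a tool to identify quantitative trait interaction effects. \emph{PLoS Genetics} 6, 2010.

\bibitem{RP} B. Ramosaj and M. Pauly. Asymptotic unbiasedness of the permutation importance measure in random forest models. arXiv:1912.03306, 2019.

\bibitem{SegalXiao} M. Segal and Y. Xiao. Multivariate random forests. \emph{WIREs Data Mining and Knowledge Discovery} 1, 2011.

\bibitem{SZ} V. Syrgkanis and M. Zampetakis. Estimation and inference with trees and forests in high dimensions. arXiv:2007.03210, 2020.

\bibitem{TKB} Y. S. Tan, J. M. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

\bibitem{WTSF} Y. Wang, S. Thakar, A. Schick and G. Fu. Theoretical properties of multivariate random forest in feature selection and its application to facial morphology-gene detection. arXiv:2607.21880, 2026.

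\bibitem{Winham} S. J. Winham, C. L. Colby, R. R. Freimuth, X. Wang, M. de Andrade, M. Huebner and J. M. Biernacka. SNP interaction detection with random forests in high-dimensional genetic data. \emph{BMC Bioinformatics} 13:164, 2012.

\bibitem{Wright} M. N. Wright, A. Ziegler and I. R. K\"onig. Do little interactions get lost in dark random forests? \emph{BMC Bioinformatics} 17:145, 2016.

\bibitem{Zaitsev} A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probability Theory and Related Fields} 74, 535--566, 1987.

\end{thebibliography}

\end{document}
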